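\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\jrank}{jrank}
\DeclareMathOperator{\codim}{codim}

\title{The Rank Patterns of High-order Evolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

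\begin{document}
\maketitle

\begin{abstract}
High-order generative models learn a trajectory together with its time derivatives. Cascading low-rank fitting does this with one base matrix and one low-rank adapter per order. Its cost is therefore governed by the ranks $r_1,\dots,r_k$ of the successive derivatives of a matrix function. The Leibniz rule gives $r_j\le (j-i+1)r_i$, and these inequalities have been proposed as a complete description of the possible ranks.

We show that the possible ranks are far more restricted, and we classify them. Up to scaling, constant factors and a sparse set of orders, they are exactly the sequences for which $r_i/i$ is non-increasing. Our bound on the sparse set is optimal up to a constant. The key step is an extension of the Leibniz bound to any set of lower orders. It gives $r_{2h}\le 5\max_{i\le h}r_i$, where the Leibniz rule allows a factor $h+1$. We also prove two square-root laws. Any $k$ consecutive derivatives of rank at most $r$ share low-rank factors of total width at most $r\sqrt{2k}$. Moreover, two orders of rank at most $r$ at distance $m$ already force shared factors of width at most $8r\sqrt m$ for the next $m$ orders. Both exponents are optimal. As an application, we obtain a linear-space data structure for range queries over a cascade.
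\end{abstract}

\section{Introduction}

Diffusion models~\cite{rbl22} and flow matching~\cite{lcb23} generate data by following a trajectory that starts from noise, and high-order variants~\cite{shl25} also learn the acceleration and the later derivatives of that trajectory. To avoid training one network per order, Song~\cite{s26} proposed \emph{cascading low-rank fitting}, in which each order adds one LoRA adapter~\cite{hsw22} to the weights of the previous order. For a weight trajectory $W(t)$, the $i$-th adapter has to represent
\[
L_i(t)=W^{(i-1)}(t)-W^{(i)}(t),\qquad\text{so that}\qquad L_{i+1}(t)=L_i'(t).
\]
Every smooth $L_1$ arises in this way, by solving the linear ODE $W-W'=L_1$. The main theoretical question of~\cite{s26} is which ranks the adapters can have. That paper shows that they are non-increasing when $L_1$ is linearly decomposable, that they can grow linearly in general, and that they obey the Leibniz bound $r_j\le (j-i+1)r_i$ for $i<j$. Here we answer the question for all smooth trajectories, in the sense made precise by the next two definitions.

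\begin{definition}[rank pattern]
Let $L_1(t)$ be a smooth real $n\times n$ matrix function on an open interval. For $i\ge1$, let $L_{i+1}=L_i'$ and $r_i=\max_t\rank L_i(t)$. We call $(r_1,\dots,r_k)$ a rank pattern. The dimension $n$ is not restricted.
\end{definition}

For analytic functions, $r_i$ is the generic rank used in~\cite{s26}. Rectangular matrices can be padded with zeros. Rank patterns are closed under addition, by taking block-diagonal sums.

\begin{definition}[sublinear sequence, tracking]
A non-negative real sequence $q_1,\dots,q_k$ is sublinear if $q_i/i$ is non-increasing. A rank pattern tracks $q$ with constant $C$ if $r_i\le q_i$ for all $i\in[k]$ and
\[
|\{i\le x: r_i<\epsilon q_i\}|\le C\epsilon x\qquad\text{for all }\epsilon\in(0,1]\text{ and }x\in[k].
\]
We call the orders with $r_i<\epsilon q_i$ exceptional.
\end{definition}

Thus $r$ and $q$ agree within a constant factor on $99\%$ of every initial segment of orders.

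\begin{theorem}[main result, classification of rank patterns]\label{thm:main}
Let $k$ be any positive integer.
\begin{enumerate}
\item Every rank pattern of length $k$ tracks a sublinear sequence with constant $8$.
\item For every sublinear sequence $q$ of length $k$, there are a scale $\sigma>0$ and a matrix polynomial whose rank pattern tracks $\sigma q$ with constant $256$.
\end{enumerate}
\end{theorem}

The two parts are Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient}. In both, $\lfloor\epsilon k/4\rfloor$ exceptional orders can be unavoidable (Remark~\ref{rem:exceptions}). Non-decreasing patterns need no exceptions: each is within a factor $3$ of a concave sequence, and every concave integer sequence occurs (Corollary~\ref{cor:concave}). Theorems~\ref{thm:merge} and~\ref{thm:two} are the two square-root laws. All results concern exact rank. We do not determine the exact set of integer patterns or the least scale $\sigma$.

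\paragraph{The Leibniz bound is not sufficient, even approximately}
The rank matching lemma \cite[Lemma 1.8]{s26} states that every positive integer sequence obeying the Leibniz bound is a rank pattern. Its proof assumes a decomposition into basic profiles, and such a decomposition need not exist. The sequence $q_i=\max\{1,i-h+1\}$ obeys the Leibniz bound and has $q_{2h}=h+1$, whereas Corollary~\ref{cor:concave} gives $r_{2h}\le5\max_{i\le h}r_i$. So no rank pattern lies between $\sigma q/D$ and $\sigma q$ unless $D\ge(h+1)/5$.

\paragraph{Related ideas}
The question is a rank analogue of Kolmogorov's problem on the norms of successive derivatives~\cite{k39}. Our main inequality is proved by counting the zeros of a determinant with multiplicity, a device used for subspace designs by Guruswami and Kopparty~\cite{gk16}. Our building blocks are outer products of monomial vectors, whose derivatives appear in~\cite{ks14,s26}. The proofs of the square-root laws choose extremal subspaces, in the spirit of Petridis's proof of Pl\"unnecke's inequality~\cite{p12}. Theorem~\ref{thm:merge} can be read as a matrix relative of the Donoho--Stark uncertainty principle~\cite{ds89}. The square root in Theorem~\ref{thm:two} was suggested by the bound of Hanson and Petridis~\cite{hp21} for sumsets contained in the roots of unity. The proofs below do not rely on any of these results.

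\paragraph{Ranks can be bounded through Taylor series}
Write $(z)_b=z(z-1)\cdots(z-b+1)$, with $(z)_0=1$, and let $\cJ_N=(\R[\tau]/\tau^N)^n$. Dimensions are taken over $\R$. For a fixed time $t_0$, the formal Taylor series of $L_i$ is
\[
G_i(\tau)=\sum_{s\ge0}L_{i+s}(t_0)\frac{\tau^s}{s!}.
\]
The rank of a matrix power series is the largest size of a non-zero minor. Taylor expansion is a ring homomorphism, so $G_i$ has rank at most $r_i$.

\begin{fact}[truncated series]\label{fac:series}
If a matrix power series $G$ has rank at most $r$, then the $\R[\tau]$-module $G\cJ_N$ is generated by at most $r$ elements. In particular, $\dim G\cJ_N\le Nr$.
\end{fact}
\begin{proof}
The Smith normal form of $G$ over the principal ideal domain $\R[[\tau]]$ has at most $r$ non-zero entries.
\end{proof}

\subsection{Growth of rank across many derivatives}

The following inequality bounds one rank in terms of any set of earlier ranks. The case $h=1$ is the Leibniz bound.

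\begin{theorem}[multi-order growth of rank]\label{thm:growth}
Let $I\subseteq[j-1]$ have size $h\ge1$. Then every rank pattern satisfies
\[
\binom{h+1}{2}\,r_j\le\sum_{i\in I}(j-i+h)\,r_i .
\]
\end{theorem}

\begin{proof}
The idea is to treat the lower order $i$ as a variable. Assume $r_j>0$. Choose $t_0$ and an $r_j\times r_j$ submatrix of $L_j(t_0)$ that is invertible, and restrict every $L_i$ to these rows and columns. This preserves $r_j$ and increases no $r_i$. So we may assume that $n=r_j$ and that $L_j(t_0)$ is invertible.

Put $J=j+h-1$. Let $H(z)$ be the $hn\times hn$ matrix polynomial with blocks
\[
H(z)_{a,b}=(J-a-z)_b\;L_{J-a-b}(t_0),\qquad 0\le a,b\le h-1 .
\]
The indices are valid because $J-a-b\ge j-h+1\ge2$. Block column $b$ has degree at most $b$ in $z$, so
\[
\deg\det H(z)\le\binom h2 n.
\]

\textbf{The value at $z=j$.}
The scalar factor is $(h-1-a)_b$. It is zero when $a+b>h-1$, and it equals $b!$ when $a+b=h-1$. Thus $H(j)$ is block anti-triangular, with the invertible blocks $b!\,L_j(t_0)$ on the anti-diagonal. Hence $\det H(z)$ is not the zero polynomial.

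\textbf{The values at $z=i\in I$.}
Here $J-a-i\ge0$, and
\[
H(i)_{a,b}=(J-a-i)!\cdot\bigl(\text{coefficient of }\tau^{J-a-i}\text{ in }\tau^bG_i(\tau)\bigr).
\]
Both sides are zero when $b>J-a-i$. So $H(i)$ sends $(w_0,\dots,w_{h-1})$ to a list of rescaled coefficients of $G_i(\tau)\sum_bw_b\tau^b$, all of order at most $J-i$. This map factors through $G_i\cJ_{J-i+1}$. By Fact~\ref{fac:series},
\[
\rank H(i)\le (j-i+h)\,r_i .
\]

\textbf{Counting zeros.}
If $H(i)$ has corank $c$, then after a constant change of basis $c$ columns of $H(z)$ are divisible by $z-i$. So $(z-i)^c$ divides $\det H(z)$. Comparing with the degree gives
\[
\sum_{i\in I}\bigl(hn-(j-i+h)r_i\bigr)\le\binom h2n .
\]
Since $h^2-\binom h2=\binom{h+1}2$ and $n=r_j$, the theorem follows.
\end{proof}

Next we record the patterns from which our realizations are built.

\begin{fact}[trapezoid patterns]\label{fac:trapezoid}
For integers $s\ge1$ and $d\ge2s-1$, there is an $s\times(d-s+1)$ matrix polynomial whose ranks are
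\[
r_i=\theta_{s,d}(i):=\max\{0,\min\{i,\ s,\ d+1-i\}\}\qquad\text{for all }i\ge1 .
\]
\end{fact}
\begin{proof}
Take $L_1=uv^\top$ with $u=[1,t,\dots,t^{s-1}]^\top$ and $v=[1,t,\dots,t^{d-s}]^\top$. Translating $t$ multiplies $u$ and $v$ by constant invertible matrices, so $\rank L_i(t)$ does not depend on $t$. The non-zero entries of $L_i(0)$ form the $i$-th anti-diagonal, which has length $\theta_{s,d}(i)$.
\end{proof}

In particular, $r_i=i$ is a rank pattern of every length. For this pattern and $I=[h]$, Theorem~\ref{thm:growth} reads $j\le j+(h-1)/3$. Letting $j\to\infty$ shows that the coefficient $\binom{h+1}2$ cannot be increased for any $h$.

We call $c_1,\dots,c_k$ \emph{concave} if, with $c_0=0$, the differences $c_i-c_{i-1}$ are non-negative and non-increasing.

\begin{corollary}[rank grows concavely]\label{cor:concave}
Let $R_j=\max_{i\le j}r_i$ for a rank pattern $r$. Then $R_j\le(1+2j/h)R_h$ for all $j,h\in[k]$, and there is a concave sequence $c$ with $R_j\le c_j\le3R_j$ for all $j\in[k]$. Conversely, every concave integer sequence is a rank pattern.
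\end{corollary}
\begin{proof}
For $j>h$, Theorem~\ref{thm:growth} with $I=[h]$ gives $r_j\le\frac{2j+h-1}{h+1}R_h\le(1+2j/h)R_h$. For $j\le h$ we have $r_j\le R_h$. This proves the first claim.

Set $c_j=\min_{h\in[k]}(1+2j/h)R_h$. This is a minimum of non-decreasing affine functions of $j$ that are non-negative at $0$, so it is concave. The first claim gives $c_j\ge R_j$, and the choice $h=j$ gives $c_j\le3R_j$.

For the converse, put $\delta_s=c_s-c_{s-1}$ and $\delta_{k+1}=0$. Then $c_i=\sum_{s=1}^k(\delta_s-\delta_{s+1})\theta_{s,2k}(i)$ for $i\in[k]$, and the coefficients are non-negative integers.
\end{proof}

\subsection{Possibilities of rank patterns}

We now prove the two parts of Theorem~\ref{thm:main}.

\begin{lemma}[negative result, every pattern is nearly sublinear]\label{lem:necessary}
Every rank pattern $r$ tracks the sublinear sequence $q_i=i\cdot\max_{i\le j\le k}r_j/j$ with constant $8$.
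\end{lemma}
\begin{proof}
Clearly $q$ is sublinear and $r\le q$. Call $j$ a contact if $r_j=q_j$. The order $k$ is a contact, and no contact is exceptional. Let $j'<j$ be consecutive contacts, with $j'=0$ if $j$ is the first one. Then $q_i=ir_j/j$ for $j'<i\le j$.

Fix $\epsilon$ and $x$. Let $I$ be the set of exceptional orders $i\le x$ with $j'<i<j$, and suppose that $h=|I|\ge1$. Then $r_j>0$. Every $i\in I$ satisfies
\[
j-i+h\le2(j-j')\qquad\text{and}\qquad r_i<\epsilon\min\{1,x/j\}\,r_j .
\]
Substituting into Theorem~\ref{thm:growth} and dividing by $hr_j/2$, we obtain
\[
h\le4\epsilon\,(j-j')\min\{1,x/j\}.
\]
The gaps with $j\le x$ therefore contain at most $4\epsilon x$ exceptional orders in total. At most one further gap meets $[x]$, and it contributes at most $4\epsilon x$ because $j-j'\le j$.
\end{proof}

For the converse we use one trapezoid for each level of $q_i/i$. When several trapezoids end at about the same order, we give the later ones shorter ramps. This keeps the exceptional set small.

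\begin{lemma}[positive result, every sublinear sequence nearly occurs]\label{lem:sufficient}
For every sublinear $q$, there are $\sigma>0$ and a matrix polynomial whose rank pattern tracks $\sigma q$ with constant $256$.
\end{lemma}
\begin{proof}
The case $q=0$ is trivial. Otherwise the zeros of $q$ form a final segment. We may delete them, because the polynomial built below has $r_i=0$ for $i>k$. So assume that $q>0$, and rescale so that $q_1=1$.

\textbf{Construction.}
Let $u(i)$ be the least integer $u\ge0$ with $4^{-u}\le q_i/i$. It is non-decreasing in $i$, and
\begin{equation}\label{eq:level}
q_i/4<i\,4^{-u(i)}\le q_i .
\end{equation}
For $0\le u\le u(k)$, let $d_u=\max\{i\in[k]:u(i)\le u\}$. Then $d_u\ge i$ if and only if $u\ge u(i)$. A dyadic block is an interval $[2^e,2^{e+1})$. Let $c_u$ be the number of $v<u$ for which $d_v$ lies in the same dyadic block as $d_u$. Put $s_u=\lceil d_u/2^{c_u+1}\rceil$, so that $2s_u-1\le d_u$. Define
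\[
f_i=\frac14\sum_{u=0}^{u(k)}4^{-u}\,\frac{d_u}{s_u}\,\theta_{s_u,d_u}(i).
\]
Let $\sigma$ be a common denominator of the coefficients. By Fact~\ref{fac:trapezoid}, $\sigma f$ is the rank pattern of a block-diagonal matrix polynomial. It remains to compare $f$ with $q$.

\textbf{Upper bound.}
Only the terms with $u\ge u(i)$ contribute to $f_i$. For these we claim that
\[
\frac{d_u}{s_u}\,\theta_{s_u,d_u}(i)\le 2i\cdot2^{u-u(i)} .
\]
If $d_u$ is in the dyadic block of $i$, the left side is at most $d_u<2i$. Otherwise, each $v$ counted by $c_u$ has $d_v>i$ and hence $v\ge u(i)$. So $c_u\le u-u(i)$, and the left side is at most $2^{c_u+1}i$. This proves the claim. Summing over $u$ and using \eqref{eq:level} gives $f_i\le i\,4^{-u(i)}\le q_i$.

\textbf{Lower bound.}
Keep only the term $u=u(i)$. Since $d_u\ge i$ and $d_u\ge s_u$, \eqref{eq:level} gives
\[
f_i\ge\frac{q_i}{16}\min\Bigl\{1,\frac{d_u+1-i}{s_u}\Bigr\}.
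\]
We may assume $\epsilon\le1/16$, since otherwise $256\epsilon x\ge x$. If $i\le x$ is exceptional, then $u=u(i)$ satisfies
\[
1\le d_u+1-i<16\epsilon s_u\le s_u .
\]
So each $u$ accounts for at most $16\epsilon s_u$ exceptional orders. If it accounts for any, then $s_u\ge2$, which implies $s_u\le d_u2^{-c_u}$. In that case also $i>d_u+1-s_u>d_u/2$, so $d_u<2x$.

Among the $u$ with $d_u\in[2^e,2^{e+1})$ the values $c_u$ are distinct, so the relevant $s_u$ sum to at most $2^{e+2}$. The number of exceptional orders up to $x$ is therefore at most
\[
16\epsilon\sum_{e\ge0:\,2^e<2x}2^{e+2}\le256\,\epsilon x .\qedhere
\]
\end{proof}

\subsection{Merging a cascade of adapters}

So far we have measured each adapter separately. We now ask how much the adapters must have in common.

\begin{definition}[joint rank]
For $n\times n$ matrices $C_1,\dots,C_k$, let $\jrank(C_1,\dots,C_k)$ be the minimum of $\dim\cA+\codim\cB$ over all subspaces $\cA,\cB\subseteq\R^n$ such that $C_i\cB\subseteq\cA$ for every $i$.
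\end{definition}

Equivalently, this is the least total number of columns of shared factors $U,V$ such that every $C_i$ has the form $UP_i+Q_iV^\top$. It is also known as the noncommutative rank~\cite{fr04}. It bounds the rank of every linear combination of the $C_i$. For $k$ unrelated matrices of rank $r$, it can be as large as $kr$.

For a subspace $\cX\subseteq\cJ_N$, define
\[
\cX^+=\cX+\tau\cX,\qquad \cX^-=\{x\in\cX:\tau x\in\cX\}.
\]
Multiplication by $\tau$ maps $\cX$ onto $\cX^+/\cX$ with kernel $\cX^-$. Hence
\begin{equation}\label{eq:pm}
\dim\cX^++\dim\cX^-=2\dim\cX .
\end{equation}
Each function of subspaces that we optimize below takes finitely many values, so its extrema are attained.

\begin{theorem}[square-root law for a cascade]\label{thm:merge}
At every time $t_0$,
\[
\jrank(L_1(t_0),\dots,L_k(t_0))\le\sqrt{2r_1(r_1+\dots+r_k)} .
\]
\end{theorem}
\begin{proof}
Assume $r_1>0$, and let $\rho$ be the joint rank. Put $\cM=G_1\cJ_k$ and $\cV=G_1\R^n\subseteq\cM$. Let $\pi_a$ extract the coefficient of $\tau^a$, and define
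\[
f(\cX)=\sum_{a=0}^{k-1}\dim\pi_a\cX .
\]
Then $f(\cV)\le r_1+\dots+r_k$. Also $f(\cX+\cY)+f(\cX\cap\cY)\le f(\cX)+f(\cY)$, since this holds for each summand.

Write $\cA_a=\pi_a\cX$. For $1\le a<k$ we have $\pi_a\cX^+=\cA_{a-1}+\cA_a$ and $\pi_{a-1}\cX^-\subseteq\cA_{a-1}\cap\cA_a$. Moreover, $\pi_0\cX^+=\cA_0$ and $\pi_{k-1}\cX^-\subseteq\cA_{k-1}$. Adding dimensions gives
\begin{equation}\label{eq:f}
f(\cX^+)+f(\cX^-)\le2f(\cX).
\end{equation}

\textbf{The shared column space.}
Fix $\lambda>0$, and let $F(\cX)=\lambda\dim\cX-f(\cX)$. Among the subspaces of $\cM$ that maximize $F$, choose $\cX$ of largest dimension. By \eqref{eq:pm} and \eqref{eq:f}, $\cX^+$ is also a maximizer, so $\tau\cX\subseteq\cX$. Consequently, $\cA:=\pi_{k-1}\cX$ contains every $\pi_a\cX$.

Over a principal ideal domain, a submodule of a module with $r_1$ generators needs at most $r_1$ generators. So Fact~\ref{fac:series} gives $\dim\cX/\tau\cX\le r_1$. Since $f(\tau\cX)=f(\cX)-\dim\cA$, the inequality $F(\tau\cX)\le F(\cX)$ yields $\dim\cA\le\lambda r_1$.

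\textbf{The shared row space.}
Let $\cY$ be any maximizer of $F$ among the subspaces of $\cV$. Then
\[
F(\cX+\cY)\ge F(\cX)+F(\cY)-F(\cX\cap\cY)\ge F(\cX),
\]
so $\cY\subseteq\cX$. Thus $\cB=\{w\in\R^n:G_1w\in\cY\}$ satisfies $L_i(t_0)\cB\subseteq\cA$ for all $i\in[k]$. Its codimension is $\dim\cV/\cY$, and therefore $\dim\cV/\cY\ge\rho-\lambda r_1$.

\textbf{Varying $\lambda$.}
The function $\psi(\lambda)=\min_{\cY\subseteq\cV}\bigl(f(\cY)+\lambda\dim\cV/\cY\bigr)$ is continuous and piecewise linear, with $\psi(0)=0$ and $\psi\le f(\cV)$. Its minimizers are the subspaces $\cY$ just considered, so its slope at $\lambda$ is at least $\rho-\lambda r_1$. Integrating over $[0,\rho/r_1]$ gives $\rho^2/(2r_1)\le f(\cV)$.
\end{proof}

The constant $2$ is optimal. For the $k\times k$ block of Fact~\ref{fac:trapezoid}, we have $r_i=i$ for $i\le k$ and the joint rank is $k$, while the bound is $\sqrt{k(k+1)}$.

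The theorem also limits the advantage of a cascade over plain LoRA. If $r_i\le r$ for all $i\in[k]$, then $W-W^{(k)}=L_1+\dots+L_k$ has rank at most $r\sqrt{2k}$. The next lemma shows that the joint rank can be of order $r\sqrt k$ even when every derivative has rank at most $r$.

\begin{lemma}[negative result, the square root is necessary]\label{lem:sharp}
Let $m\ge0$ and $r\ge d\ge1$ be integers. There is a matrix polynomial $L_1$ such that $r_i\le r$ for all $i\ge1$ and
\[
\rank\sum_{s=0}^{d-1}L_{1+m+sd}(0)\ge\frac{r(d+1)}4 .
\]
\end{lemma}
\begin{proof}
Let $g(t)=\sum_{0\le p<m+d^2}e_p\,t^p/p!$, where the $e_p$ are standard basis vectors. Let $K(t)$ have the $\binom{d+1}2$ columns $t^ag^{(b)}(t)$, for $0\le a\le b<d$. By the Leibniz rule, the columns of $K^{(p)}(t)$ lie in the span of $g^{(p)}(t),\dots,g^{(p+d-1)}(t)$. So every derivative of $K$ has rank at most $d$.

Column $(a,b)$ of $\sum_{s<d}K^{(m+sd)}(0)$ equals
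\[
\sum_{s=0}^{d-1}(m+sd)_a\;e_{m+sd+b-a}.
\]
Columns with different values of $b-a$ have disjoint supports. Columns with the same value are independent, because the polynomials $(z)_a$ with $a<d$ are independent on $d$ distinct points. So this matrix has rank $\binom{d+1}2$. Let $L_1$ be the block-diagonal sum of $\lfloor r/d\rfloor\ge r/(2d)$ copies of $K$.
\end{proof}

With $m=0$ and $d=\lfloor\sqrt k\rfloor$, we conclude that for $r\ge\sqrt k$ the largest joint rank of a cascade of $k$ adapters of rank at most $r$ lies between $r\sqrt k/4$ and $r\sqrt{2k}$.

\subsection{Rank bounds from two derivatives}

Theorems~\ref{thm:growth} and~\ref{thm:merge} are strongest when many orders have low rank. We now show that two such orders already give a square-root saving over the Leibniz bound. In particular, this constrains the exceptional orders of Theorem~\ref{thm:main}.

\begin{theorem}[square-root law for two orders]\label{thm:two}
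Let $i<j\le l$. At every time $t_0$,
\[
\jrank(L_j(t_0),\dots,L_l(t_0))\le4(l-i)\sqrt{\frac{r_ir_j}{j-i}} .
\]
In particular, $r_l$ obeys the same bound.
\end{theorem}
\begin{proof}
We may assume $r_i,r_j>0$, since otherwise all the matrices vanish. Put $m=j-i$, $M=l-i$ and $N=2M$. Let $\cM=G_i\cJ_N$. This space is invariant under $\tau$ and has dimension at most $Nr_i$.

\textbf{A family of shifts.}
For an integer $s$, define a linear operator on $\cJ_N$ by
\[
T_s(\tau^av)=\frac{a+1-s}{a+1}\,\tau^{a+1}v\qquad(v\in\R^n).
\]
Then $T_0$ is multiplication by $\tau$. For $0\le s\le M$, let $\cP_s\subseteq\cJ_N$ consist of the polynomials of degree less than $s$. It is the kernel of the surjection $\partial^s:\cJ_N\to\cJ_{N-s}$, where $\partial=\mathrm d/\mathrm d\tau$. Evaluating on monomials gives three properties.
\begin{enumerate}
\item[(a)] If $s\ne0$, then every $T_p$ is a linear combination of $T_0$ and $T_s$.
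\item[(b)] $T_pT_s=T_{s+1}T_{p-1}$ for all $p,s$.
\item[(c)] $\partial^sT_s=\tau\,\partial^s$ for $0\le s\le M$.
\end{enumerate}
Call a subspace $\cY\subseteq\cJ_N$ \emph{$s$-admissible} if $\cP_s\subseteq\cY$ and $T_s\cY\subseteq\cY$. By (c), these are the preimages under $\partial^s$ of the $\tau$-invariant subspaces of $\cJ_{N-s}$.

Let $\cY$ be $s$-admissible with $1\le s<M$. We claim that $\cY^+$ is $(s+1)$-admissible and that $\cY^-$ is $(s-1)$-admissible. They clearly contain $\cP_{s+1}$ and $\cP_{s-1}$, respectively. By (a), $T_p\cY\subseteq\cY^+$ for all $p$. By (b), $T_{s+1}T_0\cY=T_1T_s\cY\subseteq\cY^+$. Hence $T_{s+1}\cY^+\subseteq\cY^+$. Next, let $y\in\cY^-$. By (a), $T_py\in\cY$ for all $p$. By (b), $T_0T_{s-1}y=T_sT_{-1}y\in\cY$. Hence $T_{s-1}y\in\cY^-$, and the claim is proved.

\textbf{A convex sequence.}
Fix $\mu>0$. For an $s$-admissible $\cY$, put
\[
\phi_s(\cY)=\dim(\cY\cap\cM)-\mu\dim(\cY/\cP_s).
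\]
We have $(\cY\cap\cM)^\pm\subseteq\cY^\pm\cap\cM$ and $\dim\cP_s=sn$. Applying \eqref{eq:pm} to both $\cY$ and $\cY\cap\cM$ gives
\begin{equation}\label{eq:convex}
\phi_{s+1}(\cY^+)+\phi_{s-1}(\cY^-)\ge2\phi_s(\cY)\qquad(1\le s<M).
\end{equation}
For $0\le s\le m$, let $\cY_s$ maximize $\phi_s$ over all $s$-admissible subspaces. For $s=m+1,\dots,M$ in turn, let $\cY_s$ maximize $\phi_s$ over the $s$-admissible subspaces that contain $\cY_{s-1}^+$. Write $y_s=\phi_s(\cY_s)$.

For $1\le s<M$, the space $\cY_s^+$ is a competitor at level $s+1$. The space $\cY_s^-$ is a competitor at level $s-1$: there is a containment constraint only if $s-1>m$, and then $\cY_s^-\supseteq\cY_{s-1}\supseteq\cY_{s-2}^+$. So \eqref{eq:convex} shows that $y_0,\dots,y_M$ is convex. Since $y_0\le Nr_i$ and $y_m\ge\phi_m(\cP_m)\ge0$, convexity gives
\[
y_M\ge y_m+\frac{M-m}{m}(y_m-y_0)\ge-\frac{M-m}{m}Nr_i .
\]
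Therefore
\begin{equation}\label{eq:small}
\mu\dim(\cY_M/\cP_M)\le Nr_i-y_M\le\frac{M}{m}Nr_i .
\end{equation}

\textbf{The shared column space.}
Let $\cA$ be the space of coefficients of $\tau^M$ in elements of $\cY_M$. The space $\partial^M\cY_M\subseteq\cJ_M$ is $\tau$-invariant, and its constant terms fill $\cA$. Lift a basis of $\cA$ to this space and multiply by $1,\tau,\dots,\tau^{M-1}$. The resulting elements are independent, so $\dim(\cY_M/\cP_M)\ge M\dim\cA$. By \eqref{eq:small},
\[
\dim\cA\le\frac{Nr_i}{\mu m}.
\]

\textbf{The shared row space.}
Let $\cB=\{w\in\R^n:G_iw\in\cY_m\}$, and let $\cZ$ be the preimage of $G_j\cJ_{N-m}$ under $\partial^m$. Then $\cZ$ is $m$-admissible, and $\dim(\cZ/\cP_m)\le Nr_j$. Since $\partial^mG_i=G_j$, we have $G_i\R^n\subseteq\cZ\cap\cM$. The inequality $\phi_m(\cY_m+\cZ)\le\phi_m(\cY_m)$ now gives
\[
\codim\cB\le\dim\bigl((\cY_m+\cZ)\cap\cM\bigr)-\dim(\cY_m\cap\cM)\le\mu Nr_j .
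\]

Finally, let $w\in\cB$ and $m\le s\le M$. The inclusions $\cY_p^+\subseteq\cY_{p+1}$ for $m\le p<M$ show that $\tau^{M-s}G_iw\in\cY_M$. Its coefficient of $\tau^M$ is $L_{i+s}(t_0)w/s!$. Hence $L_{i+s}(t_0)\cB\subseteq\cA$, and the joint rank is at most $N(r_i/(\mu m)+\mu r_j)$. Taking $\mu=\sqrt{r_i/(mr_j)}$ completes the proof.
\end{proof}

For $l=j+m$ and $r_i,r_j\le r$, the bound is $8r\sqrt m$. When $r\ge\sqrt m$, Lemma~\ref{lem:sharp} with $d=\lfloor\sqrt m\rfloor$ gives an example with joint rank at least $r\sqrt m/4$. We do not know whether the square root is also necessary for the single rank $r_l$.

The theorem also controls the orders between $i$ and $j$, in analogy with the Landau--Kolmogorov inequality.

\begin{corollary}[intermediate orders]\label{cor:between}
For $i\le l<j$, every rank pattern satisfies
\[
r_l\le2(j-l)\,r_i+8\sqrt{(j-i)\,r_ir_j}.
\]
\end{corollary}
\begin{proof}
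Fix $t_0$ and put $m=j-i$. Take $\cA,\cB$ from Theorem~\ref{thm:two} for the orders $j,\dots,j+m$. Let $\overline G$ be the series of maps $\cB\to\R^n/\cA$ induced by $G_i$. It has rank at most $r_i$, and $\overline G\equiv P\pmod{\tau^{2m}}$ for a matrix polynomial $P$ of degree less than $m$.

Let $p$ be the rank of $P$. We claim that $p\le2r_i$. If $p>r_i$, write $P=\overline G+\tau^{2m}E$ and expand a non-zero $p\times p$ minor of $P$ by multilinearity in the columns. Terms with more than $r_i$ columns from $\overline G$ vanish, so the minor is divisible by $\tau^{2m(p-r_i)}$. Its degree is at most $mp$, which proves the claim.

The polynomial $\tau^{m-1}P(1/\tau)$ also has rank $p$. Its coefficient of $\tau^{j-l-1}$ is the map induced by $L_l(t_0)/(l-i)!$. By Fact~\ref{fac:series}, this map has rank at most $(j-l)p$. Adding $\dim\cA+\codim\cB\le8\sqrt{mr_ir_j}$ gives the result.
\end{proof}

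\begin{remark}[exceptional orders are necessary]\label{rem:exceptions}
For part 1 of Theorem~\ref{thm:main}, integrate the $s\times s$ block of Fact~\ref{fac:trapezoid} $s$ times, each time taking the identity as the value at $t=0$. With $k=2s$, the pattern is $(s,\dots,s,1,2,\dots,s)$. Every sublinear $q\ge r$ has $q_i\ge i/2$, so the orders $s+a$ with $1\le a\le\epsilon k/4$ are exceptional.

For part 2, take $q=(1,2,\dots,k-1,0)$. If $r\le\sigma q$, then Corollary~\ref{cor:between} gives $r_{k-a}\le2a\sigma$. So the orders $k-a$ with $1\le a\le\epsilon k/4$ are exceptional.
\end{remark}

\subsection{Data structure for range queries in linear space}

Let $\Tmat(a,b,c)$ be the time to multiply an $a\times b$ matrix by a $b\times c$ matrix. For $k$ arbitrary adapters of rank $r$, the segment tree of~\cite{s26} uses $O(kn^2)$ space. It applies the sum of the adapters in an interval $S$ to a batch of $b$ inputs in time $O(\min\{\Tmat(n,n\log k,b),\,|S|\,\Tmat(n,r,b)\})$. When the adapters are exact successive derivatives, Theorem~\ref{thm:merge} lets us keep every node in factored form, within the size of the input.

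\begin{theorem}[linear-space low-rank segment tree]
Suppose that $r_i\le r$ and $L_i(t_0)=A_iB_i$ for all $i\in[k]$, where $A_i,B_i^\top\in\R^{n\times r}$. In exact arithmetic, there is a data structure that uses $O(nkr)$ space and supports two operations. 1) \textsc{Init}$(\{A_i,B_i\}_{i\in[k]})$ runs in $O(nkr^2\log(2k))$ time. 2) \textsc{Query}$(S,X)$ takes an interval $S\subseteq[k]$ and a matrix $X\in\R^{n\times b}$, and returns $\sum_{i\in S}A_iB_iX$ in $O(\Tmat(n,\lceil r\sqrt{|S|}\rceil,b))$ time.
\end{theorem}
\begin{proof}
For each interval $D=\{a2^e+1,\dots,(a+1)2^e\}\subseteq[k]$, store a rank factorization of $\sum_{i\in D}L_i(t_0)$. Theorem~\ref{thm:merge}, applied from the first order of $D$, shows that its inner dimension is at most $r2^{(e+1)/2}$.

\textbf{Space.}
There are at most $k2^{-e}$ intervals of length $2^e$. The total space is therefore $\sum_eO(k2^{-e}\cdot nr2^{e/2})=O(nkr)$.

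\textbf{\textsc{Init}.}
At a leaf, start from $A_i,B_i$. At any other node, concatenate the factors of its two halves. In both cases the inner dimension is $w=O(r2^{e/2})$. Gaussian elimination on the left factor, followed by elimination on the resulting right factor, produces a rank factorization in $O(nw^2)$ time. Each level thus costs $O(nkr^2)$.

\textbf{\textsc{Query}.}
Partition $S$ into stored intervals, using at most two of each length, and concatenate their factors. This writes $\sum_{i\in S}A_iB_i=AB$ with inner dimension at most
\[
2r\sum_{e\ge0:\,2^e\le|S|}2^{(e+1)/2}\le10\,r\sqrt{|S|}.
\]
Return $A(BX)$. Both products take the stated time.
\end{proof}

\end{document}
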